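# Co-Clustering in Multi-layer Directed Networks with Unknown Layer Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

The direction of a relation is a convention: "lends to" and "borrows from" describe one network with transposed adjacency matrices. Co-clustering methods for multi-layer directed networks assume that the conventions of all layers agree. This study asks what is lost when they need not agree. We consider the multi-layer stochastic co-block model with $n$ nodes, $L$ layers and density $\rho$, in which an unknown set of layers has been transposed. We work in the sparse regime $L^{1/2}n\rho\gtrsim\log(L+n)$ of debiased spectral co-clustering, and obtain a dichotomy. If the numbers of row and column clusters differ, or are both at most three, a polynomial-time algorithm recovers both clusterings exactly. If they are equal and at least four, exact recovery is possible in the worst case if and only if $L^{1/3}n\rho\to\infty$. Below this threshold, the minimax number of misclassified nodes has order $(L^{1/3}n\rho)^{-1}$ and is attained in polynomial time. The cube root is an information-theoretic barrier caused by rank-deficient layers. The positive results hold even when no single layer can be oriented better than by chance.

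*Keywords:* Multi-layer directed networks, Co-clustering, Layer orientation, Rank deficiency, Minimax rate

## 1 Introduction

A multi-layer directed network records several asymmetric relations on one set of nodes. Two nodes may send edges alike and yet receive them differently, so one looks for two partitions, the row (sending) clusters and the column (receiving) clusters. Rohe et al. (2016) formalized this in the stochastic co-block model (ScBM). Su et al. (2023) extended the model to many layers and proposed the algorithm DSoG, which clusters the leading eigenvectors of debiased versions of $\sum_lA_lA_l^T$ and $\sum_lA_l^TA_l$. They bound its misclassification rate when $L^{1/2}n\rho\gtrsim\log(L+n)$, and they allow rank-deficient block matrices.

How information accumulates over layers has been studied closely. Lei and Lin (2023) obtained the factor $L^{1/2}$ for undirected networks. For consistent recovery in a two-block model, Lei et al. (2024) showed that the statistical threshold is governed by $Ln\rho$, and gave low-degree evidence that the computational threshold is governed by $L^{1/2}n\rho$. Debiased Gram matrices also lead to exact recovery in bipartite models (Cai et al., 2021; Ndaoud et al., 2022). The multi-layer ScBM has since been extended to degree correction, overlapping clusters and unknown cluster numbers (Qing, 2024a, 2024b, 2026).

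Two issues remain. First, the directed models take for granted that "sender" means the same thing in every layer. When the layers record advice, loans and visits, nothing says whether the adviser corresponds to the lender or to the borrower. Each layer can be entered as $A_l$ or as $A_l^T$, and the choice matters. If every block matrix occurs equally often in both orientations, the two population Gram matrices of DSoG coincide. The data could be treated as a mixture of two multi-layer models (Jing et al., 2021; Noroozi and Pensky, 2022), but methods for such mixtures classify the layers, which can be impossible here.

Second, it is unclear whether rank deficiency carries a statistical cost or only complicates the analysis. We will see that it changes the sparsity threshold once the orientations are unknown.

The first contribution of this paper is a polynomial-time algorithm that needs no orientations and no eigenvalue condition. It finds the intersections of the row and column clusters exactly, even those consisting of one node. It then labels them with a score that multiplies the residuals of the two possible orientations of a layer. The score is quartic, but differences of scores are cubic, and this determines the rate.

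The second contribution is to determine the price of unknown orientations. With $K_y$ row clusters and $K_z$ column clusters, the results in the sparse regime above are as follows.

| Setting | Exact recovery |
|---|---|
| $K_y\ne K_z$, or $K_y=K_z\le3$ | no further condition |
| $K_y=K_z=K$, layers of rank at least $K-1$ (uniformly) | no further condition |
| $K_y=K_z=K\ge4$, layers of rank $K-2$ allowed | if and only if $L^{1/3}n\rho\to\infty$ |

For example, take $L=n$ and $n\rho=n^{-0.4}$, so that a node has about $n^{0.6}$ edges in total. With known orientations, every node is classified correctly. With unknown orientations and four clusters on each side, every estimator misclassifies order $n^{1/15}$ nodes in the worst case. These are *transmission nodes*, whose sending and receiving roles disagree, and which co-clustering is designed to describe. To our knowledge, unknown layer orientations have not been studied before.

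Section 2 presents the model and its algebraic properties. Section 3 develops the algorithm and gives the upper and lower bounds. Section 4 concludes. All proofs are in the Appendix.

## 2 The multi-layer ScBM with unknown orientations and its algebraic properties

This section defines the model and then studies which functions of the population layers reveal the co-clusters.

*Notes and notation:* We write $[n]=\{1,\dots,n\}$, $d=n\rho$, $N=L+n$ and $q=K_yK_z$. The rows and columns of a matrix $B$ are $B_{a*}$ and $B_{*b}$. The Euclidean norm of an array is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $K_y,K_z,c_0,\kappa,\alpha$ and, where it appears, $\mathcal B$, all defined below.

### 2.1 Multi-layer ScBMs with unknown orientations

Node $i$ has a row label $g_i^y\in[K_y]$ and a column label $g_i^z\in[K_z]$, with membership matrices $Y$ and $Z$. Layer $l$ has a block matrix $B_l\in[0,1]^{K_y\times K_z}$ and a sign $s_l\in\{+,-\}$. The diagonal of $A_l$ is zero, and all other entries are independent with

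$$
A_{l,ij}\sim\begin{cases}\mathrm{Bernoulli}(\rho B_{l,g_i^yg_j^z}),&s_l=+,\\ \mathrm{Bernoulli}(\rho B_{l,g_j^yg_i^z}),&s_l=-.\end{cases}\tag{1}
$$

The labels, block matrices and signs are unknown. The model of Su et al. (2023) is the case in which all signs are positive.

Exchanging $Y$ with $Z$, transposing every $B_l$ and changing every sign leaves (1) unchanged. We therefore define $\mathrm{err}(\widehat Y,\widehat Z)$ as the number of nodes with $(\hat g_i^y,\hat g_i^z)\ne(g_i^y,g_i^z)$, minimized over renamings of the labels and, if $K_y=K_z$, over the exchange of the two coordinates.

**Assumption 1.** The numbers $K_y,K_z\ge2$ are fixed. For a constant $c_0\geq1$, the row cluster sizes lie in $[n/(c_0K_y),c_0n/K_y]$ and the column cluster sizes lie in $[n/(c_0K_z),c_0n/K_z]$.

Put $\delta_l^R(a,a')=\|B_{l,a*}-B_{l,a'*}\|^2$ and $\delta_l^C(b,b')=\|B_{l,*b}-B_{l,*b'}\|^2$.

**Assumption 2.** For a constant $\kappa>0$ and all $a\ne a'$ and $b\ne b'$,
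$$\frac1L\sum_{l=1}^L\delta_l^R(a,a')\,\delta_l^C(b,b')\ge\kappa .$$

Thus any two row clusters and any two column clusters are separated together in a positive fraction of the layers. No layer has to separate all clusters, and the ranks are unrestricted.

### 2.2 Algebraic properties

A *cell* is a nonempty intersection of a row cluster and a column cluster. Cell $e$ has true labels $(y_e,z_e)$. Fix $\alpha\in(0,1/(c_0q)]$. Call a cell *large* if it has at least $\alpha n$ nodes, and *small* otherwise. Let $E_0$ be the set of large cells. By Assumption 1, every row cluster and every column cluster contains a large cell. A set of cells is a *matching* if no two of them share a row cluster or a column cluster.

In layer $l$, an edge from cell $e$ to cell $f$ has probability $\rho x_l(e,f)$, where $x_l(e,f)$ equals $B_{l,y_ez_f}$ if $s_l=+$ and $B_{l,y_fz_e}$ if $s_l=-$. Given a set of cells $F\supseteq E_0$, we restrict these arrays to $(F\times E_0)\cup(E_0\times F)$ and write
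$$x_l=(M_l,p_l).$$
Here $M_l$ holds the entries between two large cells, and $p_l$ holds the entries between a small and a large cell. One layer carries enough edges to estimate $M_l$, but in general not $p_l$.

A *labelling* of $F$ is an injective map $\psi=(y',z'):F\to[K_y]\times[K_z]$ under which every row label and every column label is used by a large cell. It is *correct* if it equals $(y,z)$ up to renaming and exchange. Fix an order of the cells. Let $e^y$ be the first large cell with the same $y'$-label as $e$, and let $e^z$ be the first with the same $z'$-label. The predictions of $\psi$ under the two orientations are
$$(T_\psi^+x)(e,f)=x(e^y,f^z),\qquad (T_\psi^-x)(e,f)=x(e^z,f^y).$$
We score a labelling by
$$\Phi_\psi(x)=\|x-T_\psi^+x\|^2\,\|x-T_\psi^-x\|^2 .$$

**Lemma 1.** *(a) Suppose that Assumptions 1 and 2 hold. If $\psi$ is correct, then $\Phi_\psi(x_l)=0$ for every $l$. Otherwise $L^{-1}\sum_l\Phi_\psi(x_l)\ge\kappa/4$.*

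*(b) Suppose that $K_y=K_z$ and that one of the averages in Assumption 2 is zero. Then there are balanced co-clusters for which the same law arises from an inequivalent pair of co-clusters, with suitable block matrices and signs.*

Lemma 1 shows that the score identifies the co-clusters, and that Assumption 2 cannot be dropped. It remains to see how hard the score is to estimate. The predictions $T_\psi^\pm x=(M_\psi^\pm,p_\psi^\pm)$ are linear functions of $M$ alone. With $r^\pm=\|M-M_\psi^\pm\|^2$, we have

$$\Phi_\psi(M,p)=\big(r^++\|p-p_\psi^+\|^2\big)\big(r^-+\|p-p_\psi^-\|^2\big).\tag{2}$$

The quartic term $\|p\|^4$ does not depend on $\psi$, so two labellings can be compared by a cubic polynomial in $p$. A quadratic polynomial suffices under either of the following conditions.

- **(Q1)** The large cells do not form a matching.
- **(Q2)** All $B_l$ lie in a fixed closed set $\mathcal B\subseteq[0,1]^{K_y\times K_z}$, no member of which has four distinct collinear rows or four distinct collinear columns.

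**Remark 1.** Condition (Q1) is automatic if $K_y\ne K_z$, and (Q2) is automatic if $K_y,K_z\le3$. Four collinear rows or columns force a $K\times K$ matrix to have rank at most $K-2$. Hence (Q2) also holds if the $(K-1)$th singular values of the $B_l$ are bounded away from zero.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Let $k=3$, or let $k=2$ and assume (Q1) or (Q2). There is a constant $H$ with the following property. Let $\psi,\psi'$ be labellings of $F$ that differ at exactly one cell, which is small. From $\psi,\psi'$ and any $M\in[0,1]^{E_0\times E_0}$ one can compute a polynomial $g_M^{\psi,\psi'}=-g_M^{\psi',\psi}$, of degree at most $k$ and with coefficients bounded by $H$. If $\psi$ is correct, then for all $\widehat M_1,\dots,\widehat M_L\in[0,1]^{E_0\times E_0}$,*

$$\frac1L\sum_{l}g_{\widehat M_l}^{\psi,\psi'}(p_l)\ \ge\ \frac\kappa4\,\mathbb I\{\psi'\text{ is incorrect}\}-\frac{\kappa}{32}-\frac{C}{L}\sum_l\|\widehat M_l-M_l\|.\tag{3}$$

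## 3 Orientation-free co-clustering and its consistency

This section turns Lemma 2 into an algorithm and shows that its error is optimal.

### 3.1 Orientation-free co-clustering

We begin with the cells. Let $W_1,\dots,W_{2L}$ be the list $A_1,\dots,A_L,A_1^T,\dots,A_L^T$. For disjoint node sets $I$ and $J$, define
$$S_{IJ}=\sum_{l=1}^{2L}W_l[I,J]\,W_l[I,J]^T\quad\text{with its diagonal set to zero.}$$
This is the sum of the two DSoG matrices built from the edges between $I$ and $J$. Transposing a layer does not change it. Clustering its rows will split $I$ into groups $T$, each of which we cut by node index into halves $T'$ and $T''$. Two nodes $i,j\notin I\cup J$ are then compared through

$$D_{ij}=\frac1{Ld^2}\max_T\sum_{l=1}^{2L}\Big(\sum_{h\in T'}(W_{l,ih}-W_{l,jh})\Big)\Big(\sum_{h\in T''}(W_{l,ih}-W_{l,jh})\Big).\tag{4}$$

Next we estimate the left side of (3). For large cells $e,f$, let $\widehat M_l(e,f)$ be the edge density from $e$ to $f$ in layer $l$, divided by $\rho$ and truncated at one.

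Let $m$ be the smallest size of a cell in $F$, and let $\varepsilon\le\alpha/6$ be a small constant. For each coordinate $\iota=(e,f)$ of $p$, fix three disjoint batches of ordered node pairs from $e$ to $f$. Each batch has $w=\lceil\varepsilon\min(mn,1/\rho)\rceil$ pairs. Put $\lambda=w\rho$ and
$$\xi_l^{(t)}(\iota)=\lambda^{-1}\,\mathbb I\{\text{batch }t\text{ of }\iota\text{ contains an edge of }A_l\},\qquad t=1,2,3.$$
In $g^{\psi,\psi'}_{\widehat M_l}$, replace every monomial $p(\iota_1)\cdots p(\iota_j)$ by $\xi_l^{(1)}(\iota_1)\cdots\xi_l^{(j)}(\iota_j)$. Let $\widehat G(\psi,\psi')$ be the average of the results over $l$, and set $\widehat G(\psi,\psi)=0$. Using a separate batch for each factor plays the role of the bias correction in DSoG.

> **Algorithm 1.** Orientation-free co-clustering
>
> **Input:** $A_1,\dots,A_L$; $K_y,K_z,\rho$; constants $\alpha,\kappa,\varepsilon,H$; degree $k\in\{2,3\}$.
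>
> **Output:** $\widehat Y$ and $\widehat Z$.
>
> 1. Assign the nodes independently and uniformly to four folds. For each ordered pair $(I,J)$ of distinct folds, group $I$ by running $q$-means on the rows of the best rank-$q$ approximation of $S_{IJ}$.
> 2. For each pair $i\ne j$, compute $D_{ij}$ from the first $(I,J)$ that avoids both nodes. Join $i$ and $j$ if $D_{ij}\le\alpha^2\kappa/(400q^4)$. Take the connected components as the cells.
> 3. Label the large cells by minimizing $\sum_l\Phi_\psi(\widehat M_l)$.
> 4. Add the small cells to $F$ one at a time, in decreasing order of size. At each step, choose the extension $\psi$ of the current labelling that maximizes $\min_{\psi'}\widehat G(\psi,\psi')$, where $\psi'$ ranges over the extensions.

A factor-two approximation to $q$-means is enough, and choosing the best $q$ rows as centres provides one. The running time is therefore polynomial in $n$ and $L$. If a step cannot be carried out, the output is arbitrary.

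### 3.2 Consistency

We work in the regime

$$L^{1/2}n\rho\ge c_1\log(L+n),\qquad n\rho\le1,\qquad n^2\rho\ge c_1,\tag{5}$$

where $c_1$ is a sufficiently large constant. The first two conditions describe the sparse regime of Su et al. (2023). The third excludes layers that are typically empty. Throughout, $\varepsilon$ is a sufficiently small constant, chosen before $c_1$, and
$$\tau=L^{1/3}n\rho .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and (5) hold. Then the output of Algorithm 1 with $k=3$ satisfies*
$$\mathbb E\,\mathrm{err}(\widehat Y,\widehat Z)\le\frac C\tau\,e^{-c\tau^3}+\frac{C}{n^2}.$$

The next theorem shows that no estimator does better, whatever its running time.

**Theorem 2.** *Let $K_y=K_z=K\ge4$, $c_0\ge2$ and $\kappa\le(2K)^{-4}$, and suppose that (5) holds. For every estimator there is a model satisfying Assumptions 1 and 2, with every $B_l$ of rank $K-2$, under which*
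$$\mathbb P\Big(\mathrm{err}(\widehat Y,\widehat Z)\ge\frac1{2\tau}\Big)\ge c\,e^{-C\tau^3}.$$

Consequently, in the setting of Theorem 2, the minimax expected number of errors has order $1/\tau$ when $\tau\le1$. As $n\to\infty$, exact recovery with probability tending to one is possible uniformly over the class if and only if $\tau\to\infty$. For all other cluster numbers the cube root disappears.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and (5) hold, together with (Q1) or (Q2). Then Algorithm 1 with $k=2$ has $\mathrm{err}(\widehat Y,\widehat Z)=0$ with probability at least $1-Cn^{-3}$.*

**Remark 2.** The loss in Theorem 2 is due entirely to the orientations. If the signs are known, align the layers and restrict the sum in (4) first to $l\le L$ and then to $l>L$. The proof of Theorem 4 in Appendix A shows that this returns $Y$ and $Z$ exactly under (5), whatever the ranks.

**Remark 3.** Appendix C adds two facts. When $K_y=K_z$, exact recovery requires $L^{1/2}n\rho\to\infty$ even with identical full-rank block matrices, so the first condition in (5) is necessary up to its logarithm. Also, with $t$ transmission nodes, orienting a single layer requires $tn\rho\to\infty$. For $L^{-1/3}\ll n\rho\ll1/t$, every node is therefore classified correctly although the sign of a layer cannot be guessed better than by chance.

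### 3.3 Discussion

Suppose that $Y$ and $Z$ agree on most nodes. These nodes determine the block matrix of a layer as it is observed, but not its sign. The edge rates of a transmission node then take one of two values in each layer. Two candidate labels give four points in total. If the four points interlace on a line, the two mixtures can share their first two moments. The candidates then differ only in the frequency of triples of edges within one layer, and the node has about $L(n\rho)^3$ such triples.

Several ingredients come from earlier work. That a two-point mixture is determined by three moments, and not by two, is classical (Lindsay, 1989). It underlies the sharp group sizes of Rabani et al. (2014) and Vandermeulen and Scott (2019), and moment-matching lower bounds such as those of Wu and Yang (2020). Describing a union of subspaces by products of residuals is the idea of generalized principal component analysis (Vidal et al., 2005). Steps 1 and 2 combine the debiasing of Lei and Lin (2023), sample splitting as in McSherry (2001), and $k$-means on a low-rank approximation as in Gao et al. (2018). What is new is the model, the identifiability condition, the comparisons in Lemma 2, and the resulting dichotomy and rate.

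## 4 Conclusion

We studied co-clustering when each layer of a directed network may have been transposed. In the regime (5), this costs nothing for exact recovery unless the row and column cluster numbers are equal and at least four. In that case, rank-deficient layers raise the threshold for $n\rho$ to $L^{-1/3}$, and Algorithm 1 attains the minimax number of errors below it.

Several questions remain. The constants in the exponents of Theorems 1 and 2 do not match. We did not treat growing cluster numbers, or layers so sparse that $n^2\rho\to0$. Finally, the study is theoretical. The algorithm takes $\rho$ and several constants as inputs, and a practical version should select them from the data.

## Appendix

Appendix A contains a technical theorem and a lemma. Appendix B proves the results of the main text. Appendix C gives two further results, and Appendix D lists the standard inequalities that are used.

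### A Technical theorem and lemma

**Theorem 4.** *Under Assumptions 1 and 2 and (5), Steps 1 and 2 of Algorithm 1 return the true cells with probability at least $1-Cn^{-3}$.*

*Proof.* Put $\eta=1/c_1$ and $\Lambda=20\log N$. The constants below do not depend on $c_1$. By (5), we have $1/n\le\eta$, $Ld\ge\log N$ and

$$\sqrt{Ld^2}\,\log N+\log^2N\le2\eta Ld^2.\tag{6}$$

Set $x_{L+l}=x_l^T$, so that $x_l$ is the array of $W_l$ for all $l\le2L$. Since $\delta_l^R,\delta_l^C\le q$, Assumption 2 gives, for distinct cells $e,e'$,
$$\sum_{l\le2L}\sum_{f\in E_0}\big(x_l(e,f)-x_l(e',f)\big)^2\ge\sum_{l\le L}\big(\delta_l^R(y_e,y_{e'})+\delta_l^C(z_e,z_{e'})\big)\ge\frac{\kappa L}q .$$
Hence some large cell $f$ satisfies

$$\sum_{l\le2L}\big(x_l(e,f)-x_l(e',f)\big)^2\ge\kappa L/q^2.\tag{7}$$

With probability at least $1-Ce^{-cn}$, each fold contains at least $\alpha n/5$ nodes of each large cell. We condition on such folds.

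**First step: Controlling $S_{IJ}$.** Write $S_{IJ}=\sum_{l\le2L,\,j\in J}X_{lj}$, where $X_{lj}=vv^T-\mathrm{diag}(v)$ and $v=W_l[I,j]$. The summands are independent because $I$ and $J$ are disjoint.

Let $\sigma=\sum_hv_h$. Then $\|X_{lj}\|_2\le\sigma$, and $\mathbb P(\sigma\geq\Lambda)\le N^{-13}$ by Lemma 5. The matrix $X_{lj}^2$ has nonnegative entries. Its $h$th row sum is $v_h(\sigma-1)^2$, whose mean is at most $\rho(d+d^2)\le2\rho d$. Thus $\|\sum\mathbb EX_{lj}^2\|_2\le4Ld^2$.

Apply Lemma 4 to the centred versions of $X_{lj}\mathbb I\{\sigma\le\Lambda\}$. Their variances are dominated by $\mathbb EX_{lj}^2$, and truncation changes the mean of the sum by at most $2Ln^2N^{-13}$. By (6), with probability $1-O(N^{-10})$,
$$\|S_{IJ}-\mathbb ES_{IJ}\|_2\le C\eta Ld^2 .$$

Let $e(j)$ be the cell of node $j$, and put $\pi_e=(\rho x_l(e,e(j)))_{l\le2L,\,j\in J}$. Define $S^*_{hh'}=\langle\pi_{e(h)},\pi_{e(h')}\rangle$ for $h,h'\in I$. This matrix has at most $q$ distinct rows. It differs from $\mathbb ES_{IJ}$ only on the diagonal, by at most $2Ld^2/n$. So $\|S_{IJ}-S^*\|_2\le C\eta Ld^2$ as well.

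**Second step: Controlling the groups.** The rank-$q$ approximation $\widehat S$ satisfies $\|\widehat S-S^*\|\le2\sqrt{2q}\,\|S_{IJ}-S^*\|_2$. Replace each row of $\widehat S$ by its $q$-means centre to obtain $\bar S$. Since $S^*$ is a feasible solution of the $q$-means problem,
$$\|\bar S-S^*\|\le(1+\sqrt2)\|\widehat S-S^*\|\le C\eta Ld^2 .$$

For distinct cells, (7) gives
$$\langle\pi_e-\pi_{e'},\pi_e\rangle-\langle\pi_e-\pi_{e'},\pi_{e'}\rangle=\|\pi_e-\pi_{e'}\|^2\ge cLd^2/n .$$
If both cells have at least $\eta n$ nodes in $I$, their rows in $S^*$ are therefore at distance at least $\gamma=c\sqrt{\eta/n}\,Ld^2$.

Call $h\in I$ *bad* if its cell has fewer than $\eta n$ nodes in $I$, or if $\|\bar S_{h*}-S^*_{h*}\|\ge\gamma/2$. Call it *good* otherwise. There are at most $q\eta n+4\|\bar S-S^*\|^2/\gamma^2\le C\eta n$ bad nodes. By the triangle inequality, the good nodes of a group lie in one cell.

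**Third step: Controlling $D_{ij}$.** Condition on the groups, which are independent of the edges between $\{i,j\}$ and $I$. For a fixed $T$, the sum in (4) is a signed sum of four inner products $u^Tv$ of count vectors. In each product, all coordinates of $u$ and $v$ are sums over disjoint sets of independent Bernoulli variables and have mean at most $d$.

By Lemma 5, with probability $1-O(N^{-10})$ we have $\max_lv_l\le\Lambda$ and $\sum_lv_l\le20Ld$. Given such a $v$, the variable $v^T(u-\mathbb Eu)$ is a sum of independent centred terms bounded by $\Lambda$, with total variance at most $20Ld^2\Lambda$. By Lemma 4 and (6), its absolute value is at most $C\eta Ld^2$ with probability $1-O(N^{-10})$. The same argument applies to $(\mathbb Eu)^T(v-\mathbb Ev)$. After a union bound, every normalized sum in (4) is within $C\eta$ of its mean.

If $i$ and $j$ lie in one cell, all these means vanish, so $D_{ij}\le C\eta$.

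Suppose instead that they lie in cells $e\ne e'$, and take $f$ from (7). For small $\eta$, some group $T$ contains at least $\alpha n/(6q)$ good nodes of $f$. Each half of $T$ then has at least $\alpha n/(13q)$ nodes, all but $C\eta n$ of them in $f$. The first factor in (4) has mean $\rho|T'|(x_l(e,f)-x_l(e',f))+O(\eta d)$, and likewise for the second. Hence
$$D_{ij}\ge\frac{\alpha^2\kappa}{169q^4}-C\eta .$$
For large $c_1$, the threshold in Step 2 separates the two cases. ∎

**Lemma 3.** *Let $\rho\le1/2$ and $\beta\in(0,1]$. Let $\nu,\nu'$ be laws on $[\beta,1]^w$ with equal mixed moments of all orders below $k$. Let $P,P'$ be the corresponding mixtures of $\bigotimes_{h\le w}\mathrm{Bernoulli}(\rho\theta_h)$. Then*
$$\chi^2(P,P')\le(2w\rho/\beta)^k\,e^{4w\rho/\beta}.$$

*Proof.* Take $R=\mathrm{Bernoulli}(\rho\beta)^{\otimes w}$ as the reference law, and let $\phi_h$ be its standardized coordinates. Given $\theta$, the density with respect to $R$ is
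$$\prod_h\big(1+a(\theta_h-\beta)\phi_h\big),\qquad a^2=\frac{\rho}{\beta(1-\rho\beta)}\le\frac{2\rho}\beta .$$
Each factor equals $\theta_h/\beta\geq1$ or $(1-\rho\theta_h)/(1-\rho\beta)\ge1-\rho$. So the density of $P'$ is at least $e^{-2w\rho}$. The products of distinct $\phi_h$ are orthonormal, which gives
$$\chi^2(P,P')\le e^{2w\rho}\sum_{U\subseteq[w]}a^{2|U|}\Big(\int\prod_{h\in U}(\theta_h-\beta)\,d(\nu-\nu')\Big)^2 .$$
The integral vanishes for $|U|<k$ and is otherwise at most one in absolute value. The sum is thus at most $\sum_{j\ge k}(wa^2)^j/j!\le(wa^2)^ke^{wa^2}$. ∎

### B Main proofs

#### Proof of Theorems 1 and 3

By Theorem 4, it suffices to analyse Steps 3 and 4 when they are run on the true cells. The actual output differs from this version with probability $O(n^{-3})$. Note that (5) gives $L\ge c_1^2\log^2N$, so $e^{-cL}=O(n^{-3})$.

Each entry of $\widehat M_l$ is computed from at least $cn^2$ pairs. Hence $\mathbb E\|\widehat M_l-M_l\|\le C(n^2\rho)^{-1/2}\le\varepsilon/2$ for large $c_1$. These errors are bounded and independent over $l$. By Lemma 4, with probability $1-O(n^{-3})$,

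$$\frac1L\sum_l\|\widehat M_l-M_l\|\le\varepsilon .\tag{8}$$

We condition on the $\widehat M_l$ and assume (8). The scores are Lipschitz on the unit cube, so Lemma 1 shows that Step 3 is correct for small $\varepsilon$.

Let $m_1\ge m_2\ge\cdots$ be the sizes of the small cells, and consider the step that adds the $j$th. We have $\min(m_jn,1/\rho)\ge n\ge1/\varepsilon$ for large $c_1$. Therefore $3w\le\alpha m_jn$, so the batches exist, and
$$\varepsilon\min(m_jd,1)\le\lambda\le2\varepsilon .$$
The batches are disjoint from one another and from the pairs that define the $\widehat M_l$. Moreover,
$$\mathbb E\xi_l^{(t)}(\iota)=\frac{1-(1-\rho p_l(\iota))^w}{\lambda}\in\Big[p_l(\iota)-\frac\lambda2,\ p_l(\iota)\Big],\qquad\mathbb E\big[\xi_l^{(t)}(\iota)^2\big]\le\lambda^{-1}.$$
The $L$ terms of $\widehat G(\psi,\psi')$ are thus independent. Their absolute values and second moments are at most $C\lambda^{-k}$. The mean of the $l$th term is within $C\varepsilon$ of $g^{\psi,\psi'}_{\widehat M_l}(p_l)$.

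Choose $\varepsilon$ so that this bias and the last term of (3) together are at most $\kappa/32$. Apply Lemma 4 with deviation $\kappa/32$, and take a union bound over the boundedly many pairs of labellings. Outside an event $\mathcal E_j$ with

$$\mathbb P(\mathcal E_j)\le C\exp\big(-cL\min(m_jd,1)^k\big),\tag{9}$$

every correct $\psi$ and every $\psi'$ that differs from it only at the new cell satisfy
$$\widehat G(\psi,\psi')>\frac\kappa4\,\mathbb I\{\psi'\text{ is incorrect}\}-\frac\kappa8 .$$

If the current labelling is correct, it has a correct extension $\psi$, whose objective in Step 4 exceeds $-\kappa/8$. An incorrect extension $\psi'$ has objective at most $\widehat G(\psi',\psi)=-\widehat G(\psi,\psi')<-\kappa/8$. So the labelling stays correct outside $\mathcal E_j$.

For $k=2$, the bound (9) is at most $Ce^{-cLd^2}=O(n^{-3})$ by (5). This proves Theorem 3.

For $k=3$, suppose that the first mistake occurs at the $j$th small cell. Then at most $qm_j$ nodes are misclassified. Hence
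$$\mathbb E\,\mathrm{err}\le Cn^{-2}+C\sum_jm_j\,e^{-c(m_j\tau)^3}.$$
The function $u\mapsto ue^{-cu^3/2}$ is bounded on $[0,\infty)$, and $m_j\ge1$. Each summand is therefore at most $C\tau^{-1}e^{-c\tau^3/2}$. This proves Theorem 1. ∎

#### Proof of Theorem 2

Let $u=(1,2,3,4,5,\dots,K)$ and $v=(3,4,1,2,5,\dots,K)$, and define
$$B^*_{ab}=\frac{u_a+v_b+\mathbb I\{a=b\ge5\}}{3K}\in\Big[\frac2{3K},1\Big].$$
The row space of $B^*$ is spanned by the all-one vector, $v$ and the last $K-4$ coordinate vectors, so its rank is $K-2$. On the first four coordinates alone, any two rows and any two columns have squared distance at least $4/(9K^2)$. Every sequence of matrices from $\{B^*,B^{*T}\}$ therefore satisfies Assumption 2.

Put $m=\lceil1/\tau\rceil$. By (5), $m\le2n/c_1\le n/(2K)$ for large $c_1$. Fix a set $V$ of $m$ nodes, and divide the other nodes evenly among the labels $(a,a)$, $a\in[K]$. Under hypothesis $H_1$, all nodes of $V$ have labels $(1,3)$. Under $H_2$, they have labels $(4,2)$. Both hypotheses satisfy Assumption 1.

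The two hypotheses are at distance at least $m$ in $\mathrm{err}$. Indeed, a nontrivial renaming changes a cell $(a,a)$, which has at least $m$ nodes, and the exchange alone sends $(1,3)$ to $(3,1)\neq(4,2)$.

Under both hypotheses, draw the layer parameters independently with
$$(B_l,s_l)=\begin{cases}(B^*,+)&\text{with probability }1/4,\\(B^{*T},-)&\text{with probability }3/4.\end{cases}$$
The edge from $i$ to $j$ then has probability $\rho B^*_{g_i^yg_j^z}$ if $s_l=+$, and $\rho B^*_{g_i^zg_j^y}$ if $s_l=-$. For $i,j\notin V$, this depends neither on the sign nor on the hypothesis.

For $i,i'\in V$ and a node $j$ with labels $(a,a)$, the edges $i\to j$, $j\to i$ and $i\to i'$ have probabilities
$$\rho\,\frac{\zeta_l+v_a}{3K},\qquad\rho\,\frac{u_a+\zeta_l}{3K},\qquad\rho\,\frac{2\zeta_l}{3K},$$
where $\zeta_l$ is given by the following table.

| | $s_l=+$ | $s_l=-$ | $\mathbb E\zeta_l$ | $\mathbb E\zeta_l^2$ |
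|---|---|---|---|---|
| $H_1$ | 1 | 3 | $5/2$ | 7 |
| $H_2$ | 4 | 2 | $5/2$ | 7 |

These probabilities are the same affine functions of $\zeta_l$ under both hypotheses. Their mixed moments of orders one and two therefore agree. They concern $w\le2mn$ pairs, and $w\rho\le2md\le2(L^{-1/3}+d)\le4$.

Lemma 3 with $k=3$ bounds the $\chi^2$-divergence of one layer by $C(md)^3$. The layers are independent, so the total Kullback–Leibler divergence is at most
$$CL(md)^3=C(m\tau)^3\le C(1+\tau)^3 .$$

An estimate cannot be at distance less than $m/2$ from both hypotheses. By Lemma 6, under one of them $\mathrm{err}\ge m/2\ge1/(2\tau)$ with probability at least $\frac14e^{-C(1+\tau)^3}$. This probability is an average over the layer parameters, so some fixed choice of them attains it. Since $(1+\tau)^3\le4+4\tau^3$, the theorem follows. ∎

#### Proof of Lemma 1

(a) Renaming the labels does not change $T_\psi^\pm$. Exchanging the coordinates of $\psi$, or transposing $x$, swaps the two factors of $\Phi_\psi(x)$. We may therefore assume $s_l=+$ throughout. The true labelling has $T^+x_l=x_l$, which proves the first claim.

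Regard $y,z,y',z'$ as partitions of $F$. The partitions $y$ and $y'$ have $K_y$ classes, and $z$ and $z'$ have $K_z$ classes. Suppose that each of $y',z'$ refines $y$ or $z$.

- If $y'$ refines $y$ and $z'$ refines $z$, counting classes gives $y'=y$ and $z'=z$.
- If $y'$ refines $z$ and $z'$ refines $y$, counting gives $K_y=K_z$, $y'=z$ and $z'=y$.
- If both refine $y$, then $y'=y$, so $z'$ refines $y'$. Since $\psi$ is injective, $z'$ consists of singletons. It then refines $z$, and the first case applies. The case in which both refine $z$ is symmetric.

So if $\psi$ is incorrect, one of $y',z'$ refines neither $y$ nor $z$.

If $y'_e=y'_{e'}$, then rows $e,e'$ of $T_\psi^+x_l$ agree on $E_0$, and so do columns $e,e'$ of $T_\psi^-x_l$. Since $E_0$ meets every cluster,

$$\|x_l-T_\psi^+x_l\|^2\ge\tfrac12\delta_l^R(y_e,y_{e'}),\qquad\|x_l-T_\psi^-x_l\|^2\ge\tfrac12\delta_l^C(z_e,z_{e'}).\tag{10}$$

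If instead $z'_e=z'_{e'}$, then (10) holds with $T_\psi^+$ and $T_\psi^-$ exchanged.

The partition that refines neither $y$ nor $z$ joins two cells $e,e'$ with $y_e\ne y_{e'}$. It also joins two cells $f,f'$ with $z_f\ne z_{f'}$. By (10), $\Phi_\psi(x_l)\ge\frac14\delta_l^R(y_e,y_{e'})\delta_l^C(z_f,z_{f'})$. Averaging over $l$ proves the second claim.

(b) Rename the columns so that the vanishing average has $(b,b')=(a,a')$, and take $Z=Y$. Then $(B_l,s_l)$ and $(B_l^T,-s_l)$ give the same law. Each $B_l$ has equal rows $a,a'$ or equal columns $a,a'$. After transposing where needed, all have equal columns $a,a'$. Nodes can now be moved between these two column clusters without changing the law. ∎

#### Proof of Lemma 2

Put $\Delta_M(p)=\Phi_{\psi'}(M,p)-\Phi_\psi(M,p)$. If $\psi$ is correct, Lemma 1 gives

$$\frac1L\sum_l\Delta_{M_l}(p_l)\ge\frac\kappa4\,\mathbb I\{\psi'\text{ is incorrect}\}.\tag{11}$$

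For $k=3$, take $g_M=\Delta_M$. It has degree at most three by (2) and is Lipschitz in $M$, so (3) follows.

Now let $k=2$, and let $e$ be the cell at which the labellings differ. The large cells form a matching exactly when $|E_0|=K_y=K_z$, so the algorithm knows which of the following cases applies.

**Case 1: $E_0$ is not a matching, and $\psi(e),\psi'(e)$ differ in both coordinates.** The numbers $r^\pm$ are the same for $\psi$ and $\psi'$. Define
$$\Psi_\psi=r^-\|p-p_\psi^+\|^2+r^+\|p-p_\psi^-\|^2,\qquad g_M=\Psi_{\psi'}-\Psi_\psi .$$
Then $g_M$ is affine in $p$ and Lipschitz in $M$. The function $\Psi$ has the same invariances as $\Phi$, so we may assume that $\psi$ is the true labelling and that $s_l=+$. Then $r^+=0$ and $p_l=p_\psi^+$. Writing $\psi'(e)=(a',b')$, we obtain
$$g_{M_l}(p_l)=r^-\|p_l-p_{\psi'}^+\|^2\ge r^-\big(\delta_l^R(y_e,a')+\delta_l^C(z_e,b')\big).$$

Two distinct large cells $f,f'$ share a cluster. Apply (10) with $F=E_0$. If they share a row cluster, then $r^-\ge\frac12\delta_l^C(z_f,z_{f'})$. If they share a column cluster, then $r^-\ge\frac12\delta_l^R(y_f,y_{f'})$. In both cases Assumption 2 gives $L^{-1}\sum_lg_{M_l}(p_l)\ge\kappa/2$, and (3) follows.

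**Case 2: all other pairs.** Let $Q(M)=\{p_\psi^+,p_\psi^-,p_{\psi'}^+,p_{\psi'}^-\}$. We first find a compact set $\mathcal M$ that contains every $M_l$ and on which $Q(M)$ never consists of four distinct collinear points.

If $\psi(e)$ and $\psi'(e)$ share a coordinate, let $\mathcal M$ be the whole unit cube. One of the vectors $p_\psi^+-p_{\psi'}^+$ and $p_\psi^--p_{\psi'}^-$ is supported on row $e$, and the other on column $e$. They are orthogonal, so they cannot be both nonzero and parallel.

Otherwise $E_0$ is a matching, and (Q2) holds. Let $\mathcal M$ consist of the members of $\mathcal B$ and their transposes, with rows and columns permuted arbitrarily. Every large cell $f$ now has $f^y=f^z=f$. In each point of $Q(M)$, the row of a small cell is therefore a row of $M$, and its column is a column of $M$. If the four points were distinct and collinear, we could restrict them to a row or column on which the direction of their line is nonzero. This would give four distinct collinear rows or columns of $M$, contradicting (Q2).

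For $M\in\mathcal M$, every function on $Q(M)$ is the restriction of a polynomial of degree at most two. To see this, fix $p\in Q(M)$. If there are three other points, two of them span a line that avoids $p$, since otherwise all four would be collinear. In every case, a product of at most two affine functions vanishes at the other points and not at $p$.

Let $g_M$ minimize $\max_{p\in Q(M)}|g(p)-\Delta_M(p)|$ over polynomials of degree at most two with coefficients bounded by $H\ge1$. This is a linear program of bounded size. We solve it for one order of the pair $\psi,\psi'$ and use the negative for the other.

Call the minimum $\omega_H(M)$. It is $CH$-Lipschitz in $M$, and on $\mathcal M$ it decreases pointwise to zero as $H$ grows. By Dini's theorem, some $H$ gives $\omega_H\le\kappa/32$ on $\mathcal M$. There are boundedly many choices of $(E_0,F,\psi,\psi')$, so one $H$ serves for all.

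Finally, if $\psi$ is correct, then $p_l\in Q(M_l)$. The corresponding point of $Q(\widehat M_l)$ is within $C\|\widehat M_l-M_l\|$ of $p_l$. Hence
$$|g_{\widehat M_l}(p_l)-\Delta_{M_l}(p_l)|\le\kappa/32+CH\|\widehat M_l-M_l\| .$$
Together with (11), this proves (3). ∎

### C Additional theoretical results

Proposition 1 shows that unknown orientations make the square root an information-theoretic requirement. Proposition 2 concerns the sign of a single layer.

**Proposition 1.** *Let $K_y=K_z=K\ge2$, $1/n\le n\rho\le1$ and $n\ge8K$. Let every $B_l$ have ones on the diagonal and $1/2$ elsewhere. For every estimator there are signs, and co-clusters satisfying Assumption 1 with $c_0=2$, for which $\mathbb P(\mathrm{err}\ge1)\ge\frac14e^{-CLn^2\rho^2}$.*

*Proof.* Divide all but two nodes evenly among the labels $(a,a)$. Under one hypothesis, both remaining nodes have labels $(1,2)$. Under the other, they have labels $(1,2)$ and $(2,1)$. These co-clusterings are inequivalent. Draw the signs independently and uniformly.

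Since $B_l$ is symmetric, changing its sign has the same effect as exchanging the labels $(1,2)$ and $(2,1)$. The probabilities of the at most $4n$ edges between the two nodes and the rest thus have equal means under both hypotheses. By Lemma 3 with $k=2$, they contribute at most $Cd^2$ per layer to the Kullback–Leibler divergence.

The two edges between the two nodes have probability $\rho/2$ under one hypothesis and $\rho$ under the other, whatever the sign. They contribute at most $\rho\le d^2$. Lemma 6 completes the proof. ∎

Define the number $t$ of transmission nodes as $n$ minus the largest total size of a matching of cells. If $K_y=K_z$, we name the labels so that $g_i^y=g_i^z$ for $n-t$ nodes.

**Proposition 2.** *Suppose that Assumption 1 holds, that $\rho\le1/2$, and that $Y$ and $Z$ are known.*

*(a) If all distances $\delta_l^R(a,a')$ and $\delta_l^C(b,b')$ between distinct labels are at least $\delta$, then $s_l$ can be estimated with error probability at most $Ce^{-c\delta tn\rho}$.*

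*(b) If $K_y=K_z$, then for every $B$, every estimator of $s_l$ errs with probability at least $\frac12e^{-4tn\rho}$ under one of $(B_l,s_l)=(B,+)$ and $(B_l,s_l)=(B^T,-)$.*

*Proof.* (a) We may assume $t>0$. Let $F$ consist of the large cells and the cells of size at least $t/q$. The other cells contain fewer than $t$ nodes, so $F$ is not a matching. For the true labelling, the residual $\|x_l-T^sx_l\|^2$ is zero at $s=s_l$. By (10), it is at least $\delta/2$ at $s=-s_l$.

Each entry of $x_l$ can be estimated from at least $ctn$ pairs. By Lemma 4, all estimates are within a small constant multiple of $\sqrt\delta$ of the truth with probability at least $1-Ce^{-c\delta tn\rho}$. The sign with the smaller estimated residual is then correct.

(b) The two laws differ only on the at most $2tn$ pairs that contain a transmission node. Under either law, none of these pairs is an edge with probability at least $(1-\rho)^{2tn}\ge e^{-4tn\rho}$. The two error probabilities therefore sum to at least this number. ∎

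### D Auxiliary lemmas

**Lemma 4** (Theorem 1.4 in Tropp, 2012). *Let $X_1,X_2,\dots$ be finitely many independent centred symmetric $r\times r$ matrices with $\|X_i\|_2\le b$ and $\|\sum_i\mathbb EX_i^2\|_2\le\sigma^2$. Then, for $u>0$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge u\Big)\le2r\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$
*The case $r=1$ is Bernstein's inequality.*

**Lemma 5** (Theorem 4.4 in Mitzenmacher and Upfal, 2005). *If $X$ is a sum of independent Bernoulli variables and $u\ge6\,\mathbb EX$, then $\mathbb P(X\ge u)\le2^{-u}$.*

**Lemma 6** (Lemmas 2.6 and 2.7 in Tsybakov, 2009). *For probability measures $P,P'$ and any event $\mathcal E$, we have $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Moreover, $\mathrm{KL}(P,P')\le\chi^2(P,P')$.*
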